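\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}[1]{[\![\,#1\,]\!]}

\title{A Simple Filter Suffices for Recurrent Convolutional Networks\\ to Learn Succinct Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Kakade, Kalai and Zhang showed that a randomly initialized recurrent convolutional neural network (RCNN), trained by stochastic gradient descent, has a constant chance of matching any learning algorithm with a constant-sized program. Their proof uses a broadcast protocol between pixels, a layer-by-layer gradient calculation, and an interpolation theorem for functions with prescribed Jacobians. How much of this is needed? We prove the same theorem, for the same architecture and training algorithm, with none of the three. The filter is a single formula with integer coefficients. During training the whole network is locally a linear function of one row of its memory, so the gradient can be read off. After training, the filter runs the program at one step per layer.
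\end{abstract}

\section{Introduction}
\label{sec:intro}

A few lines of Gaussian elimination learn any parity function, a task on which ordinary neural network training does poorly. Can training find such a short program without being given it? \citet{goel2022} showed that it can. An RCNN reuses one small filter at every position and every depth, so the number of random parameters does not grow with the data. With constant probability, the initial filter makes stochastic gradient descent (SGD) copy the training set into the first layer, and then runs the desired program on that copy. With random restarts, the network competes with every efficient learner of constant size. They call this property \emph{Turing-optimality}.

We give a short, self-contained proof of their main theorem. We keep their plan of first storing the data and then simulating a Turing machine (TM). The simplification comes from three changes.

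\paragraph{No communication.} The original filter decides whether it is storing or computing, records the decision in a flag, and broadcasts the flag across the image ahead of the machine's head. We use one local rule instead: \emph{a zero pixel erases the pixel below it}. While the memory is filling up, this cuts off every empty row except the first. Once the memory is full there are no zeros, and the rule does nothing.

\paragraph{No Jacobians.} The original proof prescribes the derivatives of the filter and follows them through the layers. We evaluate the network at a perturbed memory $W+E$. On the $i$th training input $z$, the result is exactly $3\langle E_i,z\rangle$, where $E_i$ is the $i$th row of $E$. This gives both the prediction and the gradient.

\paragraph{No interpolation.} The original filter is built by a general lemma that spends neurons on every patch in its domain. Ours is a sum with three terms for each instruction of the machine, and its weights are visible in the formula. For an $s$-state machine it uses at most $24s+13$ neurons per layer, within the width $100s$ that the algorithm provides.

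\subsection{Related work}

Most of our building blocks are known, and we record their sources here.

\paragraph{Machines as local rules.} Simulating a TM by a cellular automaton is classical \citep{smith1971}. \citet{gilpin2019} represents arbitrary cellular automata by convolutional networks, and \citet{zhang2024} represent them by recurrent ReLU networks. The ReLU formulas that we use for equality tests, conjunctions and gates are standard.

\paragraph{Searching over programs.} Trying every short program goes back to \citet{levin1973}; see \citet{nakkiran2021} for a version for learning algorithms. In the RCNN, random restarts perform this search.

\paragraph{Emulating learners by gradient descent.} The idea of using SGD updates as writes to a memory is due to \citet{abbe2020}, whose initial network depends on the learner being emulated. \citet{abbe2021} treat mini-batches, and \citet{welper2020} proves a related universality theorem.

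\paragraph{The original proof.} The closest work is \citet{goel2022}, which contains the only earlier proof of the theorem that we know of. The architecture, the algorithm and the statement are theirs. So are several devices that we retain: storing one example per row, recognizing the first empty row from the pixel above it, starting the machine at a recognizable corner, and using a readout that has value zero but nonzero slope during training. Our contribution is the filter \eqref{eq:filter} and its analysis.

\section{Preliminaries}
\label{sec:prelims}

A training set $\calS$ is a sequence of $m\ge1$ examples $(x^{(i)},y^{(i)})\in\{\pm1\}^d\times\{\pm1\}$. A learner $A$ maps $\calS$ to a classifier $A(\calS):\{\pm1\}^d\to\{\pm1\}$. The error of a function $g$ under a distribution $\calD$ is $\err_\calD(g)=\Pr_{(x,y)\sim\calD}[g(x)\ne y]$. We append a dummy example, with $x^{(m+1)}=(1,\dots,1)$ and $y^{(m+1)}=1$, and we write $z=(x,1)$ and $z^{(i)}=(x^{(i)},1)$.

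\subsection{Turing machines and computable learners}
\label{sec:tm}

Our machines have states $1,\dots,s$, where $1$ is the start state and $s\ge2$ is the halting state. The tape has $m+1$ rows and is infinite to the right. Each cell holds $-1$, $+1$ or a blank. For every state $q<s$ and symbol $a$ there is one instruction
\[
(q,a)\mapsto(a',v,q',q''),\qquad v\in\{0,\uparrow,\downarrow,\leftarrow,\rightarrow\}\subset\mathbb{Z}^2 .
\]
The machine writes $a'$, moves its head by $v$, and enters state $q'$. If the move would leave the tape, the head stays where it is and the new state is $q''$ instead.

\begin{definition}[$(s,m,t)$-computable learner]
\label{def:learner}
Given $\calS$ and a test point $x$, fill the first $d+1$ columns of a blank tape with the matrix
\[
T_{ij}=y^{(i)}z^{(i)}_jz_j\qquad(1\le i\le m+1,\ 1\le j\le d+1),
\]
and place the head at $(m+1,d+1)$. A learner $A$ is \emph{$(s,m,t)$-computable} if some $s$-state machine, for all $\calS$ and $x$, halts within $t$ steps on a cell of the first $d+1$ columns that holds $A(\calS)(x)$.
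\end{definition}

\citet[Appendix B.1.2]{goel2022} prove their theorem with $s$ and $t$ measured in this way, on the same tape and input layout. Their machines are a special case of ours: they must also idle in the first step and wipe the input before halting. Learners given as two-tape TMs that print a Boolean circuit are brought into this form at a polynomial cost in time, in their treatment as in ours. Appendix~\ref{app:reductions} includes that routine conversion.

\begin{claim}
\label{claim:convert}
Fix a tape alphabet and standard encodings of datasets and circuits. There is a constant $C$ such that, if an $s$-state two-tape TM prints a circuit for $A(\calS)$ within $t$ steps for every $\calS$, then $A$ is $(Cs,m,(t+m+d)^C)$-computable.
\end{claim}

\subsection{Network components}

We write $\sigma(u)=\max(u,0)$, applied entrywise. An \emph{image} is a real matrix, and its entries are \emph{pixels}. A convolutional layer replaces all pixels simultaneously, each by the value of a \emph{filter} on the $3\times3$ patch around it. For a patch $u$, we let $u_v$ be the entry at offset $v$ from the center, and $c=u_0$ the center itself. Positions outside the image hold a padding constant $p$, which the construction may choose. We take $p=-1$.

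\section{Turing-optimality from an explicit filter}
\label{sec:main}

Algorithm~\ref{alg} is the training procedure of \citet{goel2022}, and Theorem~\ref{th:main} is their Theorem~1. The network is defined in Section~\ref{sec:arch}.

\begin{algorithm}[ht]
\caption{Training the memory of a random RCNN \citep{goel2022}}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} training set $\calS$, size $s$, finite set $\calU_s$, depth $L$, learning rate $\eta$
\STATE Set $W=0$, and draw the entries of $\Theta$ independently and uniformly from $\calU_s$
\FOR{$i=1,\dots,m+1$}
\STATE $W\gets W-\eta\,\nabla_W\,\tfrac12\bigl(f(z^{(i)};W,\Theta)-y^{(i)}\bigr)^2$
\ENDFOR
\STATE \textbf{Output:} the function $\hat f(x)=f((x,1);W,\Theta)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:main}
There are absolute constants $c_2,c_3$ with the following property. Let $d,m,t\ge1$ and $s\ge2$, and put
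\[
\eta=1,\qquad L=t+m+d,\qquad \calU_s=\{-40s,\dots,40s\}.
\]
For every $(s,m,t)$-computable learner $A$, training set $\calS$ and distribution $\calD$, the output of Algorithm~\ref{alg} satisfies
\[
\err_\calD(\hat f)\le\err_\calD(A(\calS))
\]
with probability at least $s^{-c_2s^2}$ over the initialization. This remains true when the arithmetic is done on integers of $\lceil\log_2s\rceil+c_3$ bits.
\end{theorem}

\noindent\textbf{Remark.} The original depth is $c_1(t+m+d)$, so here $c_1=1$. The theorem holds for every $\calS$, and in particular for an i.i.d.\ sample. No overflow occurs on the successful initialization, so overflow on the others may be handled in any way.

\medskip
As in the original paper, restarts amplify the success probability.

\begin{corollary}
\label{cor:restart}
Let $\epsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg} on $\calS$ independently $R=\lceil s^{c_2s^2}\ln(2/\delta)\rceil$ times, and keep the output that does best on $\lceil2\epsilon^{-2}\ln(4R/\delta)\rceil$ fresh examples from $\calD$. With probability at least $1-\delta$, its error is at most $\err_\calD(A(\calS))+\epsilon$ for every $(s,m,t)$-computable $A$.
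\end{corollary}

\subsection{Network architecture}
\label{sec:arch}

The following is the class $\mathcal{F}_{\mathsf{RCNN}}^{d+1,m+1,100s,100,L}$ of \citet{goel2022}. We call its last layer the \emph{readout}, and reserve the word \emph{head} for the machine.

\begin{definition}[RCNN with memory]
The parameters are a memory $W\in\RR^{(m+1)\times(d+1)}$ and the list $\Theta$ of weights and biases of affine maps $V_1,\dots,V_5,U_1,U_2$. These maps form a filter and a readout,
\[
V_5\circ\sigma\circ V_4\circ V_3\circ\sigma\circ V_2\circ V_1:\RR^{3\times3}\to\RR,
\qquad
U_2\circ\sigma\circ U_1:\RR\to\RR,
\]
with intermediate dimensions $100s$ and $100$, respectively. To compute $f(z;W,\Theta)$, form the image
\[
\bigl[\;W\operatorname{diag}(z)\;\big|\;\mathbf{1}_{(m+1)\times L}\;\bigr],
\]
apply $L$ convolutional layers with this filter, and sum the readout over all pixels in the first $d+1$ columns.
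\end{definition}

We call the first $d+1$ columns the \emph{memory block} and the remaining columns the \emph{workspace}.

\subsection{Proof overview for Theorem~\ref{th:main}}

It is enough to exhibit one good value of $\Theta$.

\begin{lemma}
\label{lem:main}
In the setting of Theorem~\ref{th:main}, for each $A$ there is a $\Theta$ with entries in $\calU_s$ such that, for every $\calS$, Algorithm~\ref{alg} initialized at $\Theta$ has these properties.
\begin{enumerate}
\item \emph{Memorization:} step $i$ changes row $i$ of $W$ from $0$ to $3y^{(i)}z^{(i)}$, and changes no other row.
\item \emph{Computation:} $\hat f(x)=A(\calS)(x)$ for all $x\in\{\pm1\}^d$.
\item \emph{Precision:} all numbers in the forward and backward passes are integers of magnitude $O(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The list $\Theta$ has at most $4\cdot10^4s^2$ entries, and $|\calU_s|=80s+1\le s^8$. So the $\Theta$ of Lemma~\ref{lem:main} is drawn with probability at least $s^{-c_2s^2}$, where $c_2=32\cdot10^4$. On that event, part~2 gives the error bound and part~3 gives the precision.
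\end{proof}

Appendix~\ref{app:proof} proves the lemma in full. The filter consists of three pieces.

\medskip\noindent\textbf{Erasing.} A pixel is copied unless the pixel above it is zero. The readout has slope $3$ at zero and vanishes near stored data. The first empty row is therefore the only row that receives a gradient.

\medskip\noindent\textbf{Starting.} The first layer turns the ones of the workspace into blanks. It also creates a head on a stored bit that has a one to its right and padding below. Such a bit exists only when the memory is full. Since the ones are then gone, no second head is ever created.

\medskip\noindent\textbf{Stepping.} The state of the machine is added to the scanned pixel as a multiple of $10$. An instruction subtracts it there and adds the next state at the head's new position.

\section{Discussion}

\paragraph{Why no phases are needed.} Erasing acts only next to a zero, and stepping acts only at or next to a head. Training images contain no head, and test images contain no zero. The two rules can thus be added together, and no pixel has to be told which one applies.

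\paragraph{Sparse initialization.} Our $\Theta$ has only $O(s)$ nonzero entries. Suppose that each entry were set to zero with probability $1-1/s$, and otherwise drawn from $\calU_s$. The success probability would then be at least $(1-1/s)^{O(s^2)}(s|\calU_s|)^{-O(s)}=s^{-O(s)}$.

\section{Conclusion}

The main theorem of \citet{goel2022} follows from one explicit filter, evaluated on a partly filled memory and on a full one. It would be interesting to find equally short arguments for other architectures with shared weights.

\paragraph{Limitations.} We simplify the proof and leave the method as it was. The success probability is far too small for practical use. SGD only records the data, and the program is found by chance.

\begin{thebibliography}{99}

\bibitem[Abbe and Sandon(2020)]{abbe2020}
E.~Abbe and C.~Sandon. On the universality of deep learning. In \emph{NeurIPS}, 2020. See also arXiv:2001.02992.

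\bibitem[Abbe et~al.(2021)]{abbe2021}
E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. In \emph{NeurIPS}, 2021. arXiv:2108.04190.

\bibitem[Gilpin(2019)]{gilpin2019}
W.~Gilpin. Cellular automata as convolutional neural networks. \emph{Physical Review E}, 100:032402, 2019. arXiv:1809.02942.

\bibitem[Goel et~al.(2022)]{goel2022}
S.~Goel, S.~Kakade, A.~T. Kalai, and C.~Zhang. Recurrent convolutional neural networks learn succinct learning algorithms. In \emph{NeurIPS}, 2022. arXiv:2209.00735.

\bibitem[Hopcroft et~al.(2001)]{hopcroft2001}
J.~E. Hopcroft, R.~Motwani, and J.~D. Ullman. \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, second edition, 2001.

\bibitem[Levin(1973)]{levin1973}
L.~A. Levin. Universal sequential search problems. \emph{Problems of Information Transmission}, 9(3):265--266, 1973.

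\bibitem[Nakkiran(2021)]{nakkiran2021}
P.~Nakkiran. Turing-universal learners with optimal scaling laws. arXiv:2111.05321, 2021.

\bibitem[Smith(1971)]{smith1971}
A.~R. Smith III. Simple computation-universal cellular spaces. \emph{Journal of the ACM}, 18(3):339--353, 1971.

\bibitem[Welper(2020)]{welper2020}
G.~Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.

\bibitem[Zhang and B\"olcskei(2024)]{zhang2024}
Y.~Zhang and H.~B\"olcskei. Cellular automata, many-valued logic, and deep neural networks. arXiv:2404.05259, 2024.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:main}}
\label{app:proof}

Fix a machine for $A$ as in Definition~\ref{def:learner}.

\subsection{Data representation}

Rename the tape symbols $-1$, $+1$ and blank as $-3$, $3$ and $2$. A configuration is encoded by writing down the tape and adding $10q$ to the scanned cell, where $q$ is the state. The following values are all distinct.
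\[
\begin{array}{c|c|c|c|c}
\text{padding}&\text{empty memory}&\text{initial workspace}&\text{symbol }a&\text{head in state $q$ on }a\\ \hline
p=-1&0&1&a\in\{-3,2,3\}&10q+a\ge7
\end{array}
\]
A real number is \emph{regular} if its distance to some integer in $[-3,10s+3]$ is less than $1/3$. For a list $P$ of conditions on regular numbers, $\ind{P}$ is $1$ if all the conditions hold \emph{after rounding to the nearest integer}, and $0$ otherwise. Numbers outside the brackets are not rounded.

\subsection{The filter and the readout}

On patches with regular entries, define
\begin{equation}
\label{eq:filter}
\begin{aligned}
F(u)={}&c\,\ind{u_\uparrow\ne0}&&\text{(erase)}\\
&+\ind{c=1}+10\,\ind{c=3,\ u_\rightarrow=1,\ u_\downarrow=p}&&\text{(start)}\\
&+\sum\Bigl((a'-k)\ind{c=k}+10q'\ind{u_{-v}=k}+10q''\ind{c=k,\ u_v=p}\Bigr).&&\text{(step)}
\end{aligned}
\end{equation}
The sum is over the $3(s-1)$ instructions $(q,a)\mapsto(a',v,q',q'')$, and $k$ stands for $10q+a$. On regular numbers, define
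\begin{equation}
\label{eq:readout}
h(c)=3c\,\ind{c=0}+\ind{c=10s+3}-\ind{c=10s-3}.
\end{equation}
Section~\ref{app:weights} gives a $\Theta$ whose filter and readout equal $F$ and $h$ on all regular inputs. Every pixel in the next section is regular, so we may calculate with $F$ and $h$.

\subsection{Training via SGD, and prediction}
\label{app:run}

\begin{proof}[Proof of part 1 (memorization)]
By induction, before step $i$ the first $i-1$ rows of $W$ have entries $\pm3$, and rows $i,\dots,m+1$ are zero. Let $E$ be any matrix with entries in $(-\frac13,\frac13)$, and run the network on $z=z^{(i)}$ with memory $W+E$.

No pixel rounds to $7$ or more, and no pixel of the bottom row rounds to $3$. While this is so, the filter reduces to
\[
F(u)=c\,\ind{u_\uparrow\ne0}+\ind{c=1}.
\]
The first layer therefore keeps rows $1,\dots,i$ of the memory block, sets its later rows to $0$, and fills the workspace with $2$'s. By the same formula, the other layers leave this image unchanged. The readout vanishes near $\pm3$ and equals $3c$ near $0$. Hence
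\[
f(z;W+E,\Theta)=3\sum_{j=1}^{d+1}E_{ij}z_j .
\]
So the prediction at $W$ is $0$, and its gradient is $3z$ in row $i$ and $0$ elsewhere. With $\eta=1$, the SGD step adds $3y^{(i)}z^{(i)}$ to row $i$ and nothing to the other rows.
\end{proof}

\begin{proof}[Proof of part 2 (computation)]
By part~1, on input $z=(x,1)$ the memory block is $3T$, with $T$ as in Definition~\ref{def:learner}. Its corner $(m+1,d+1)$ holds $3$. Neither this image nor any encoded configuration contains a zero, so on them the erase term is simply $c$.

In the first layer the step terms vanish. The start terms turn the workspace into blanks and add $10$ at the corner, which is the only pixel of value $3$ with a $1$ to its right and padding below. The result encodes the initial configuration.

Now take an image that encodes a configuration of the run, with scanned pixel $k=10q+a$. It contains no $1$, so the start terms vanish. If $q=s$, the step terms vanish too and the image is unchanged. If $q<s$, only the instruction for $(q,a)$ contributes:
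\begin{itemize}
\item its first term changes the scanned pixel from $k$ to $a'$;
\item its second term adds $10q'$ to the pixel at offset $v$ from the head, if that pixel exists;
\item its third term adds $10q''$ to the scanned pixel if it does not.
\end{itemize}
This is one step of the machine. The right edge of the image plays no part, because the head stays within the first $d+1+t<d+1+L$ columns.

Since $L\ge t+1$, the last image encodes the halting configuration. One pixel of its memory block equals $10s+3A(\calS)(x)$, and the others lie in $\{-3,2,3\}$. By \eqref{eq:readout}, the readouts sum to $A(\calS)(x)$.
\end{proof}

\subsection{Constructing the weights}
\label{app:weights}

For a real number $r$, put
\begin{align*}
\psi(r)&=\sigma(3r+2)-\sigma(3r+1)-\sigma(3r-1)+\sigma(3r-2),\\
\phi(r)&=-\sigma(3r+2)+2\sigma(3r+1)-2\sigma(3r-1)+\sigma(3r-2).
\end{align*}
For $|r|\le\frac13$ we have $\psi(r)=1$ and $\phi(r)=3r$, and for $|r|\ge\frac23$ both vanish. So $\psi(r-k)=\ind{r=k}$ for regular $r$ and integer $k$. The readout is $\phi(c)+\psi(c-10s-3)-\psi(c-10s+3)$, which takes $12$ of the $100$ available units.

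The filter \eqref{eq:filter} mentions at most $6s+3$ equality tests. There are two for each instruction, namely $c=k$ and $u_{-v}=k$. The others are $u_\uparrow=0$, $c=1$, $c=3$, $u_\rightarrow=1$, and $u_v=p$ for the five moves $v$.

\paragraph{First hidden layer.} Let $V_2$ be the identity. Let $V_1$ supply the four units of $\psi$ for each test, and one further unit $\sigma(c+4)=c+4$. This takes at most $24s+13\le100s$ units. Let $V_3$ combine them into $c$ and the $0/1$ values of the tests.

\paragraph{Second hidden layer.} A start or step bracket whose tests have values $\tau_1,\dots,\tau_n$ equals
\[
\sigma\bigl(2(\tau_1+\dots+\tau_n)-2n+1\bigr).
\]
With $e=\ind{u_\uparrow=0}$ and $B=10s+4>|c|$, the erase term equals
\[
\sigma(c+B-2Be)-\sigma(B-2Be).
\]
Let $V_4$ supply these $9(s-1)+4\le100s$ units, and let $V_5$ add them up with the coefficients in \eqref{eq:filter}.

\medskip
Give each unused ReLU the constant input $1$ and outgoing weights $0$, and set all remaining parameters to $0$. Every weight and bias is then an integer of magnitude at most $30s+11\le40s$, so it lies in $\calU_s$. On regular inputs no ReLU has argument $0$, so backpropagation returns the true gradient found in Section~\ref{app:run}.

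\begin{proof}[Proof of part 3 (precision)]
The data, the parameters and $\eta$ are integers, so all computed values are integers. It suffices to check that every sum has $O(1)$ nonzero terms, each of magnitude $O(s)$.

In a forward pass, pixels and biases are $O(s)$. Each row of $V_1,\dots,V_4$ has at most four nonzero weights, and the readout uses $12$ units. Since there is at most one head, $O(1)$ units contribute to $V_5$, and at most one pixel contributes to the final sum. The only weights that grow with $s$ multiply values in $\{0,1\}$.

Backward passes occur only in training. There the calculation in part~1 shows that the derivative of $f$ with respect to any pixel of any layer is $0$ or $3$. Within a patch, the gradient passes through at most three second-layer units, those of the erase term and of $\ind{c=1}$. These depend on nine first-layer units, and each path through the filter carries at most one weight that grows with $s$.
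\end{proof}

\section{Proofs of Claim~\ref{claim:convert} and Corollary~\ref{cor:restart}}
\label{app:reductions}

Neither statement is used in the proof of Theorem~\ref{th:main}.

\begin{proof}[Proof of Claim~\ref{claim:convert}]
A fixed program copies $T$, column by column, into the bottom row from column $d+3$ on. To copy an entry, it remembers the entry in its state and leaves a blank as a bookmark. It walks down to the edge, then right past the blank column $d+2$, and appends two bits to the copy: the entry, and whether the entry ends a column. It then returns to the first $d+1$ columns, scans them for their only blank, restores the entry and moves to the next one. This takes $O((md)^2)$ steps in total.

The copy determines $x$ and $\calS$, since $x_j=T_{m+1,j}$, $y^{(i)}=T_{i,d+1}$ and $x^{(i)}_j=T_{ij}\,y^{(i)}x_j$. A multitape TM with $s+O(1)$ states decodes them, runs the learner, and evaluates the printed circuit at $x$, in time polynomial in $t+m+d$. By the textbook simulation \citep[Chapter~8]{hopcroft2001}, a TM with a fixed alphabet and a fixed number of tapes can be run on a single one-way tape, with a constant factor more states and quadratic slowdown. We run this simulation along the bottom row, coding symbols as blocks of bits and using the blank in column $d+2$ as the left end marker. Finally the machine writes the answer at $(m+1,d+1)$ and halts there.
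\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
Fix the $(s,m,t)$-computable $A$ that minimizes $\err_\calD(A(\calS))$; there are finitely many candidates. By Theorem~\ref{th:main}, the probability that all $R$ outputs have larger error is at most $(1-s^{-c_2s^2})^R\le\delta/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all $R$ validation errors are within $\epsilon/2$ of the true errors. In that case the selected output is within $\epsilon$ of the best of the $R$ outputs.
\end{proof}

\end{document}
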